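# Redundancy Limits for Exact Encoded Optimization by Selection and Reweighting

Claude

*Autonomous unpublished manuscript*

**Abstract.** In encoded distributed optimization, $m$ workers store an overcomplete linear encoding of a least-squares dataset, and the master adds up the gradients that arrive on time. This rule leaves an error floor. We ask whether the master can remove the floor by discarding some of the gradients it has received, or more generally by giving them nonnegative weights. With uncoded data, exactness against $s$ stragglers requires redundancy $s+1$. We show that with encoded data the optimal redundancy tends to $2$ as $m$ grows, for every $s\ge1$. The code is a column-subsampled Hadamard matrix, and the master sums the gradients of a suitable half of the workers. The answer changes when stragglers are numerous. At fixed redundancy $\beta$, and for $m/\log m\ll s\ll m$, the best spectral error over all codes and all nonnegative weights tends to $1/(2\beta-1)$, which equal weights already achieve. Exactness against a fraction $\delta<1/2$ of stragglers requires redundancy $\Omega(m^\delta)$ and is possible with redundancy $O(\sqrt m)$. These exponents meet as $\delta\to1/2$, after which the optimal redundancy jumps to $m$.

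## 1. Introduction

A synchronous distributed algorithm runs at the speed of its slowest worker. For regularized least squares, Karakus, Sun, Diggavi and Yin (2018) avoid this delay by multiplying the data by a tall matrix $S$, distributing the rows of the product, and ignoring late workers. When $S$ is a tight frame and every worker responds, the encoded problem has the same solution as the original one. With stragglers, the remaining rows are only approximately tight, and the solution is approximate. Those authors accept this error in return for fixed redundancy, noting that the exact gradient codes of Tandon et al. (2017) need redundancy linear in the number of stragglers. We ask whether tightness itself can be made to survive the stragglers.

We leave the workers unchanged and give the master one additional freedom. After seeing who has responded, it may *select* a subset of the responses and add those. More generally, it may *reweight* the responses by nonnegative numbers. In both cases it is still working on an encoded least-squares problem, and it never cancels one worker's loss against another's.

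The value of this freedom depends on how the number of stragglers $s$ compares with the number of workers $m$. If $s$ is fixed, selection removes the error entirely at redundancy $2+o(1)$. If $s$ is a fixed fraction of $m$, no reweighting removes it at any bounded redundancy. All guarantees below hold for adversarial stragglers.

We make three contributions. (i) We determine that the limiting redundancy of exact recovery is $2$ for every fixed $s$, and show that approaching this limit for growing $s$ requires superpolynomially many workers. (ii) We prove an inequality relating redundancy, error and the number of stragglers for all codes and all nonnegative weights, and obtain from it the exact limiting error floor for $m/\log m\ll s\ll m$. (iii) We show that redundancy $O(\sqrt s)$ suffices for exactness whenever $s/m$ is bounded away from $1/2$ from below, and that no smaller exponent works throughout this range.

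**Related work.** Three lines of work are relevant: gradient coding, polynomial coding of the data, and frames with erasures.

Gradient codes assign uncoded samples to workers and apply to arbitrary losses. Tandon et al. (2017) show that they need redundancy $s+1$. Their fractional repetition code attains this by selection, as do the binary codes of Charalambides et al. (2020). We are not aware of an earlier exact scheme with nonnegative weights and redundancy $o(s)$.

The closest work is polynomially coded regression (Li et al., 2018). It uses the same workers as we do and recovers the exact gradient from any $2\lceil m/\beta\rceil-1$ of them. The master interpolates a polynomial, using coefficients that can be large and of either sign. Fahim and Cadambe (2019) and Ramamoorthy and Tang (2019) improve the conditioning of such schemes, with bounds of the form $m^{O(s)}$. For fixed $s$, we obtain the same limiting redundancy as Li et al. with coefficients $0$ and $1$. For $s$ proportional to $m$, we show that negative coefficients are necessary at bounded redundancy.

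Fickus and Mixon (2012) study frames that remain well conditioned after erasures, without reweighting. Kutyniok et al. (2013) study *scalable* frames, which can be reweighted to become tight, without erasures. Our codes are block frames that remain scalable after every small erasure. The classical tools in our proofs are credited where they are used.

## 2. Encoded Optimization with Reweighting

We write $[m]=\{1,\dots,m\}$. Norms are Euclidean or spectral, logarithms are natural, and $\preceq$ is the semidefinite order. Table 1 collects the main symbols.

| Notation | Meaning |
|---|---|
| $m$, $s$ | Numbers of workers and of stragglers, $1\le s<m$ |
| $S_i\in\mathbb R^{r\times n}$ | Block of the code $S$ held by worker $i$ |
| $\beta=mr/n$ | Redundancy |
| $P_i=S_i^\top S_i$ | Positive semidefinite matrix of rank at most $r$ |
| $T\subseteq[m]$ | Set of stragglers |
| $c_i\ge0$ | Weight given to worker $i$ |

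*Table 1: Notation.*

Given $X\in\mathbb R^{n\times p}$, $y\in\mathbb R^n$, $\lambda\ge0$ and a convex regularizer $h\ge0$, the objective is
$$f(w)=\frac1{2n}\|Xw-y\|^2+\lambda h(w),$$
with minimizer $w^*$. Worker $i$ stores $(S_iX,S_iy)$ and returns the gradient of $f_i(w)=\|S_i(Xw-y)\|^2$.

In each iteration the master waits for $m-s$ responses and chooses weights that vanish on the stragglers. The weights may depend on $S$ and $T$, but not on the data. The master then forms
$$\frac1{2n}\sum_ic_i\nabla f_i(w)=\frac1nX^\top B(Xw-y),\qquad B=\sum_ic_iP_i .$$
If $B=I$, this is the true gradient of the loss. Gradient descent, L-BFGS, proximal gradient and accelerated methods then receive the same gradients as they would without stragglers, however $T$ varies over time.

Nonnegative weights also prevent the amplification of relative errors. If each response is multiplied by an unknown factor in $[1-\zeta,1+\zeta]$, then the change in $B$ lies between $\pm\zeta\sum_i|c_i|P_i$. For nonnegative weights these bounds are $\pm\zeta B$.

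## 3. Main Theoretical Results: Redundancy and Accuracy

### 3.1 A scalability condition

**Definition 1.** Let $0\le\epsilon<1$. A code is *$(s,\epsilon)$-scalable* if, for every $T\subseteq[m]$ with $|T|\le s$, there are weights $c_i\ge0$ that vanish on $T$ and satisfy
$$(1-\epsilon)I\preceq\sum_ic_iP_i\preceq(1+\epsilon)I .$$
It is *$s$-exact* if this holds with $\epsilon=0$. It is *$s$-exact by selection* if, in addition, the weights can be taken in $\{0,1\}$.

The block-restricted isometry property (BRIP) of Karakus et al. is the case in which all $m-s$ responding workers have weight $m/(m-s)$.

Let $\beta^*(m,s)$ be the infimum of the redundancies of $s$-exact codes with $m$ workers, over all $n$ and $r$. Let $\epsilon^*(m,s,\beta)$ be the infimum of $\epsilon$ over $(s,\epsilon)$-scalable codes with $m$ workers and redundancy at most $\beta$, or $1$ if there are none. The following form of the Kantorovich inequality translates $\epsilon$ into objective value.

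**Proposition 2.** *Suppose that the extreme eigenvalues of $B$ are $1\pm\epsilon$, with $\epsilon<1$. If $\hat w$ minimizes $\frac1{2n}\sum_ic_if_i+\lambda h$, then $f(\hat w)\le f(w^*)/(1-\epsilon^2)$. Equality holds for a dataset with $p=1$, $\lambda=0$ and $f(w^*)>0$.*

### 3.2 Exact recovery from few stragglers

**Theorem 3.**

1. *Every $s$-exact code has $\beta\ge 2m/(m-s+1)\ge2$.*
2. *Let $d>(s-1)^2$ be an integer of the same parity as $s$. There is a code with $m=2^d$ workers that is $s$-exact by selection and has*
$$\beta\le\frac{2}{1-(s-1)/\sqrt d}.$$
3. *If $m\to\infty$ and $s=o(\sqrt{\log m})$, then $\beta^*(m,s)\to2$, and this limit is attained by selection.*

The code is described in Section 4, and the proof is in Appendix A. Part 1 does not use the signs of the weights and parallels the converse of Yu et al. (2018) for linear codes. The new statement is that selection attains it in the limit.

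Noncommuting blocks are essential for this. If the $P_i$ commute, each vector of a common eigenbasis must lie outside the kernels of at least $s+1$ blocks, and hence $\beta\ge s+1$.

The code in Theorem 3 uses exponentially many workers. The next result concerns clusters of polynomial size.

**Theorem 4.**

1. *For every $\gamma>0$ there is a constant $C_\gamma$ such that, for every $s$, some code with $m\le(s+1)^{C_\gamma}$ and $\beta\le3(s+1)^\gamma$ is $s$-exact by selection.*
2. *Fix $\alpha\in(0,1)$. If $m\to\infty$ and $s\ge m^\alpha$, then $\liminf\beta^*(m,s)\ge2+\alpha$.*

The proof is in Appendix B. Thus polynomially many workers reduce the redundancy to an arbitrarily small power of $s$, while redundancy $2+o(1)$ forces $s=m^{o(1)}$.

### 3.3 The error floor under many stragglers

Our main converse places no restriction on the block size, the norms of the blocks, or the tightness of the code.

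**Theorem 5.** *Every $(s,\epsilon)$-scalable code with $m$ workers and redundancy $\beta$ satisfies*
$$\frac1\beta-\frac{2\epsilon}{1+\epsilon}\le\left(\frac2{s+1}\right)^{(s+1)/m}.\tag{1}$$

The proof, in Appendix B, builds a random certificate against scalability, one term at a time. Each worker sees the certificate evolve as a random walk, and more than $s$ of these walks must be positive at every time. Removing the rare steps that a worker contributes to its own walk gives that walk a negative drift. An identity of Sparre Andersen then limits how often it can be positive.

**Theorem 6.** *Fix $\beta>1$ and let $m\to\infty$.*

1. *If $s/m\to0$ and $(s\log m)/m\to\infty$, then*
$$\epsilon^*(m,s,\beta)\to\frac1{2\beta-1},$$
*and this limit is attained with equal weights.*
2. *If $(m-s)/m\to\eta\in(1/\beta,1)$, then $\liminf\epsilon^*(m,s,\beta)\ge1/(2\beta\eta-1)$.*

The proof is in Appendix C. For $\beta>2$, reweighting therefore removes the whole error when $s\ll\sqrt{\log m}$, and asymptotically none of it when $m/\log m\ll s\ll m$. By Proposition 2, the latter floor corresponds to the approximation ratio $1+1/(4\beta(\beta-1))$. Part 2 shows that a floor is unavoidable in the regime of fixed $\beta$ and $\eta$ considered by Karakus et al. We do not determine where the floor first appears between $\sqrt{\log m}$ and $m/\log m$ stragglers.

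### 3.4 Exact recovery from many stragglers

**Theorem 7.** *There is an absolute constant $C$ for which the following hold.*

1. *If $s<\lfloor m/2\rfloor$ and $g=\frac12-\frac sm$, then*
$$\left(\frac{s+1}2\right)^{(s+1)/m}\le\beta^*(m,s)\le\frac{C\sqrt s}{g^3}.$$
2. *If $s\ge\lfloor m/2\rfloor$, then $\beta^*(m,s)=m$.*

The proof is in Appendix C. If $g\to0$ and $g\ge m^{-o(1)}$, the two bounds give $\beta^*(m,s)=m^{1/2+o(1)}$. The optimal exponent thus jumps from $1/2$ to $1$ as the stragglers reach half of the cluster. For a fixed fraction $\delta<1/2$, the theorem places the exponent in $[\delta,1/2]$, and its exact value remains open.

## 4. Code Design

### 4.1 Hadamard codes with low-degree columns

Karakus et al. propose encoding with randomly chosen columns of a Hadamard matrix. We choose the columns of lowest degree.

Let $d=2D+s$ and $m=2^d$, and label the workers by $x\in\{\pm1\}^d$. For $U\subseteq[d]$, write $x^U=\prod_{j\in U}x_j$, and call $\chi(x)=x^{[d]}$ the parity of $x$. Worker $x$ holds the single row
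$$S_x=\sqrt{2/m}\,\big(x^U\big)_{|U|\le D},\qquad n=\sum_{j\le D}\binom dj .\tag{2}$$
This is a real Reed–Muller code. Its column set is a Hamming ball of density almost $1/2$ whose sumset misses a ball around the all-ones vector. Such sets are known in additive combinatorics as niveau sets, after Ruzsa (see Green, 2005).

**Algorithm 1: selection at the master.** Start with the subcube $\mathcal C=\{\pm1\}^d$.

1. If $\mathcal C$ contains no straggler, keep its workers of parity $+1$.
2. If $\mathcal C$ contains exactly one straggler, keep its workers whose parity is opposite to that of the straggler.
3. Otherwise, split $\mathcal C$ along a coordinate on which two of its stragglers differ, and process both halves in the same way.

The master adds the gradients of the workers that were kept.

### 4.2 Random codes

Theorem 6 is attained by a uniformly random matrix with orthonormal columns. The upper bound in Theorem 7 uses independent Gaussian blocks, with $r$ of order $g^{-2}$ and $n$ of order $g\sqrt m$. When $s<m/4$, we apply this construction separately to groups of $4s$ workers. The weights are found by linear programming.

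### 4.3 Cost of encoding

Replacing each $S_i$ by $S_i\otimes I$ preserves the redundancy and the weights, so all these codes extend to larger datasets. The code (2) is applied by zero-padding and a fast Walsh–Hadamard transform, at a cost of $O(\log m)$ operations per encoded entry.

The main cost is the size of the cluster. The family (2) first improves on replication at $(m,n)=(64,22)$ for $s=2$, at $(512,130)$ for $s=3$, and at $(16384,3473)$ for $s=4$. It identifies the limiting redundancy, but we do not propose it for small clusters.

## Appendix A. Proofs of Proposition 2 and Theorem 3

### A.1 Lemmas

**Lemma 8.** *The following constructions preserve exactness, and also exactness by selection.*

1. *An $s$-exact code with $m_0$ workers and redundancy $\beta_0$ gives, for every $m\ge m_0$, an $s$-exact code with $m$ workers and redundancy $\beta_0m/(m_0\lfloor m/m_0\rfloor)\le2\beta_0$.*
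2. *If $S$ is $s$-exact and $S'$ is $s'$-exact, then the code with blocks $S_i\otimes S'_j$ is $((s+1)(s'+1)-1)$-exact. The numbers of workers multiply, as do the redundancies.*

*Proof.* For part 1, place $\lfloor m/m_0\rfloor$ copies of the code on disjoint sets of workers and disjoint sets of coordinates. Give zero blocks to the remaining workers.

For part 2, suppose that fewer than $(s+1)(s'+1)$ pairs straggle. At most $s$ indices $i$ occur in more than $s'$ straggling pairs. Choose exact weights $c_i$ for $S$ that vanish on those indices. For every other $i$, choose exact weights $c^{(i)}_j$ for $S'$ that vanish whenever $(i,j)$ straggles. Then
$$\sum_{i,j}c_ic_j^{(i)}P_i\otimes P'_j=\sum_ic_iP_i\otimes I=I.\qquad\blacksquare$$

### A.2 Proof of Proposition 2

Put $z=X\hat w-y$ and $z^*=Xw^*-y$. Optimality of $\hat w$ gives $n\lambda(h(\hat w)-h(w^*))\le\langle Bz,z^*-z\rangle$. Therefore
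$$n\big(f(\hat w)-f(w^*)\big)\le-\tfrac12\|z^*-z\|^2+\langle(B-I)z,z^*-z\rangle\le\tfrac12\epsilon^2\|z\|^2\le n\epsilon^2f(\hat w).$$

The equality case is trivial for $\epsilon=0$. For $\epsilon>0$, work in a plane on which $B=\operatorname{diag}(1+\epsilon,1-\epsilon)$, and take the unit vectors
$$y=\tfrac1{\sqrt2}\big(\sqrt{1-\epsilon},\sqrt{1+\epsilon}\big)^\top,\qquad X=\tfrac1{\sqrt2}\big(-\sqrt{1-\epsilon},\sqrt{1+\epsilon}\big)^\top .$$
Then $X^\top By=0$ and $X^\top y=\epsilon$. Hence $\hat w=0$ and $w^*=\epsilon$, with squared residuals $1$ and $1-\epsilon^2$. $\blacksquare$

### A.3 Proof of Theorem 3

*Part 1.* Delete $s-1$ workers. The remaining $m-s+1$ form a $1$-exact code. Fix a representation $I=\sum_ic_iP_i$ on them.

For each $i$ with $c_i>0$, another representation has zero weight at $i$. The difference of the two is a linear relation among the $P_j$ with a nonzero $i$th coefficient. A generic combination of these relations gives $\sum_je_jP_j=0$ with $e_i\ne0$ whenever $c_i>0$. Consequently,
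$$\sum_{e_j>0}e_jP_j=\sum_{e_j<0}|e_j|P_j=\tfrac12\sum_j|e_j|P_j\succ0 .$$
Each of the first two sums must have at least $n/r$ terms. Thus $m-s+1\ge2n/r=2m/\beta$.

*Part 2.* The hypothesis implies $d\ge s$, so we may use (2) with $D=(d-s)/2$. The set $A$ kept by Algorithm 1 contains no straggler.

Each split leaves strictly fewer stragglers in both halves, so every terminal subcube $\mathcal C$ has at most $s-1$ fixed coordinates. Its indicator is therefore a polynomial of degree at most $s-1$. Let $\sigma_{\mathcal C}$ be the parity kept in $\mathcal C$, and put $q=\sum_{\mathcal C}\sigma_{\mathcal C}\mathbf 1_{\mathcal C}$. Then
$$\mathbf 1_A=\tfrac12(1+\chi q),\qquad\deg q\le s-1 .$$
The $(U,V)$ entry of $\sum_{x\in A}P_x$ is
$$\frac1m\sum_xx^Ux^V+\frac1m\sum_x\chi(x)\,q(x)\,x^Ux^V .$$
The first term is $1$ if $U=V$ and $0$ otherwise. The polynomial $q(x)x^Ux^V$ has degree at most $s-1+2D=d-1$. It is thus orthogonal to $\chi$, and the second term vanishes. This proves $\sum_{x\in A}P_x=I$.

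The levels $j\le D$ and $j\ge d-D$ of the cube contain $2n$ points in total. There are $s-1$ other levels, each of size at most $2^d/\sqrt d$. Hence $2n\ge m(1-(s-1)/\sqrt d)$, which is the stated bound on $\beta=m/n$.

*Part 3.* Choose $d=\frac12\log_2m+O(1)$ with the parity of $s$. Part 2 and Lemma 8(1) give redundancy $2+o(1)$, and part 1 gives the matching lower bound. $\blacksquare$

## Appendix B. Proofs of Theorems 4 and 5

### B.1 Lemmas

The first lemma uses a block version of the isotropic normalization of Tyler (1987) and Forster (2002). We include the argument because our blocks need not be in general position.

**Lemma 9.** *Suppose that $\sum_jP_j\succ0$. There are a matrix $\Gamma\succeq0$ of trace one and nonzero matrices $M_j\succeq0$, indexed by $J=\{j:\operatorname{tr}(\Gamma P_j)>0\}$, such that $\sum_{j\in J}M_j=\Gamma$ and the matrix*
$$K(i,j)=\frac{\operatorname{tr}(M_iP_j)}{\operatorname{tr}(\Gamma P_j)},\qquad i,j\in J,$$
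*is symmetric and stochastic, with $K(j,j)\ge1/\beta$ for every $j\in J$.*

*Proof.* For a nonzero subspace $F$, let $v(F)\ge1$ count the quadratic forms $P_j$ that do not vanish on $F$. Choose $F$ to maximize $\dim F/v(F)$, and to have the least dimension among the maximizers. Write $k=\dim F$ and $a=k/v(F)$. Then $a\ge n/m$, and
$$\dim E<a\,v(E)\quad\text{for all subspaces }0\ne E\subsetneq F.\tag{3}$$

Restrict the forms to $F$, and let $J$ index the nonzero ones. For positive definite $\Gamma$ on $F$, define
$$\Phi(\Gamma)=\log\det\Gamma-a\sum_{j\in J}\log\operatorname{tr}(\Gamma P_j).$$
This function is invariant under scaling, since $a|J|=k$. We show that it attains its supremum.

Take a maximizing sequence with eigenvalues $1=\lambda_1\ge\dots\ge\lambda_k$. Pass to a subsequence whose orthonormal eigenvectors converge to $e_1,\dots,e_k$. Let $E_l=\operatorname{span}(e_1,\dots,e_l)$, and let $l(j)$ be the first $l$ with $e_l^\top P_je_l>0$. Exactly $v(E_l)$ indices have $l(j)\le l$. For some $c>0$, all late terms of the sequence satisfy $\operatorname{tr}(\Gamma P_j)\ge c\lambda_{l(j)}$. Summation by parts gives
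$$\Phi(\Gamma)\le O(1)+\sum_{l=1}^{k-1}\big(l-a\,v(E_l)\big)\log\frac{\lambda_l}{\lambda_{l+1}} .$$
All coefficients are negative by (3). The eigenvalue ratios therefore stay bounded, and a subsequence converges to a positive definite maximizer.

Scale this maximizer to have trace one. Stationarity reads $\Gamma^{-1}=a\sum_{j\in J}P_j/\operatorname{tr}(\Gamma P_j)$ on $F$. Extend $\Gamma$ by zero on $F^\perp$, and set
$$M_j=\frac{a\,\Gamma P_j\Gamma}{\operatorname{tr}(\Gamma P_j)} .$$
Then $\sum_jM_j=\Gamma$, so the columns of $K$ sum to one. With $G_j=\Gamma^{1/2}P_j\Gamma^{1/2}$, we have
$$K(i,j)=\frac{a\operatorname{tr}(G_iG_j)}{\operatorname{tr}G_i\,\operatorname{tr}G_j},$$
which is symmetric and nonnegative. Finally, $G_j$ has rank at most $r$, so $\operatorname{tr}(G_j^2)\ge(\operatorname{tr}G_j)^2/r$. Hence $K(j,j)\ge a/r\ge1/\beta$. $\blacksquare$

Every scalable code satisfies the hypothesis of Lemma 9. In the rest of this appendix we write $\nu_j=\operatorname{tr}M_j$, which is a positive probability vector on $J$. Since $M_i\preceq\Gamma$, we have $\operatorname{tr}(M_iP_j)=0$ for $j\notin J$.

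**Lemma 10.** *Let $Z_1,Z_2,\dots$ be i.i.d., bounded and nonnegative, with $\mathbb EZ_1\le1-\theta$ for some $\theta>0$. Then*
$$\sum_{t\ge1}\frac1t\,\mathbb P(Z_1+\dots+Z_t\ge t)\le\log\frac1\theta .$$

*Proof.* Let $R_t=t-Z_1-\dots-Z_t$ and $\tau=\min\{t\ge1:R_t>0\}$. The increments are at most $1$, so $R_{\tau\wedge t}\le1$. Wald's identity gives $\theta\,\mathbb E(\tau\wedge t)\le1$, and hence $\mathbb E\tau\le1/\theta$.

Sparre Andersen's identity (Feller, 1971, Section XII.7, Theorem 1) states that, for any random walk with i.i.d. increments and any $0<z<1$,
$$\sum_{t\ge1}\frac{z^t}t\,\mathbb P(R_t>0)=-\log(1-\mathbb Ez^\tau).$$
Subtracting this from $\sum_tz^t/t=-\log(1-z)$ gives
$$\sum_{t\ge1}\frac{z^t}t\,\mathbb P(R_t\le0)=\log\frac{1-\mathbb Ez^\tau}{1-z}\le\log\mathbb E\tau .$$
Now let $z\uparrow1$. $\blacksquare$

The last lemma combines the soft-covering argument of information theory (Wyner, 1975) with the entropy increments used to study harmonic functions (Kaimanovich and Vershik, 1983).

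**Lemma 11.** *Let $Q$ be a symmetric stochastic matrix on at most $m$ states. For each state $x$, draw $y_1,\dots,y_u$ independently from $Q(x,\cdot)$, and define the mean-zero vector*
$$\Delta_{x,t}=\frac1u\sum_{l=1}^uQ^t(y_l,\cdot)-Q^{t+1}(x,\cdot).$$
*For every state $z$, every $\Lambda>1$ and every integer $t_0\ge1$,*
$$\frac12\sum_{t=0}^{t_0-1}\sum_x\mathbb E|\Delta_{x,t}(z)|\le\frac{t_0}2\sqrt{\frac\Lambda u}+\frac{t_0+\log m}{\log\Lambda}.$$

*Proof.* Put $p_t=Q^t(z,\cdot)$. By symmetry, $\Delta_{x,t}(z)$ is the centered average of $u$ copies of $W=p_t(y_1)$, whose mean is $p_{t+1}(x)$.

Split $W$ according to whether it exceeds $\Lambda p_{t+1}(x)$. The small part has second moment at most $\Lambda p_{t+1}(x)^2$. The large part contributes at most twice its mean to the expected absolute deviation. Summing over $x$ gives
$$\sum_x\mathbb E|\Delta_{x,t}(z)|\le\sqrt{\Lambda/u}+2\,\mathbb P(\xi>\Lambda).$$
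Here $\xi=p_t(y)/p_{t+1}(x)$, and the pair $(y,x)$ has distribution $p_t(y)Q(y,x)$.

Writing $H$ for Shannon entropy, we have
$$\mathbb E\log\xi=H(p_{t+1})-H(p_t),\qquad\mathbb E\xi^{-1}\le\sum_{x,y}Q(y,x)p_{t+1}(x)=1 .$$
Since $\max(\log\xi,0)\le\log\xi+\xi^{-1}$, Markov's inequality yields
$$\mathbb P(\xi>\Lambda)\le\frac{H(p_{t+1})-H(p_t)+1}{\log\Lambda}.$$
On summing over $t$, the entropy differences telescope to at most $\log m$. $\blacksquare$

### B.2 Proof of Theorem 4

*Part 1.* Choose $s_0$ with $(s_0+1)^\gamma\ge3$. Theorem 3 gives a code of redundancy at most $3$ that is $s_0$-exact by selection, on some number $m_0$ of workers. Take its $t$th tensor power, where $t=\lceil\log(s+1)/\log(s_0+1)\rceil$. By Lemma 8(2), this code is $s$-exact by selection. It has redundancy at most $3^t\le3(s+1)^\gamma$, and $m_0^t\le(s+1)^{C_\gamma}$ workers.

*Part 2.* Apply Lemma 9 to an $s$-exact code with $s\ge3$. Put $L=\beta-1$, which is at least $1$ by Theorem 3. The matrix $Q=(\beta K-I)/L$ is symmetric and stochastic.

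To a representation $I=\sum_jc_jP_j$ with $c\ge0$, associate the vector $b_j=c_j\operatorname{tr}(\Gamma P_j)$, $j\in J$. Taking the trace of the representation against each $M_i$ gives $Kb=\nu$, that is,
$$b+LQb=\beta\nu .$$
In particular, $0\le b\le\beta\nu$ entrywise. Iterating this identity gives
$$Q^tb=(-1/L)^tb+g_t,\qquad g_0=0,\qquad g_{t+1}=Qg_t-(-1/L)^{t+1}\beta\nu .$$
The vectors $g_t$ do not depend on the representation.

Fix $x\in J$, and draw $y_1,\dots,y_u$ as in Lemma 11, with $u=s-1$. Choose a representation that vanishes on $\{x,y_1,\dots,y_u\}$. Its random vector $b$ satisfies
$$\mathbb E\langle\Delta_{x,t},b\rangle=\mathbb E\Big[\frac1u\sum_lg_t(y_l)\Big]-g_{t+1}(x)=(-1/L)^{t+1}\beta\nu_x .$$
Since $\Delta_{x,t}$ has mean zero, we may replace $b$ on the left by $b-\beta\nu/2$. The $z$th entry of this vector has absolute value at most $\beta\nu_z/2$. Taking absolute values and summing over $x$, we obtain
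$$L^{-t-1}\le\frac12\sum_z\nu_z\sum_x\mathbb E|\Delta_{x,t}(z)| .$$

Apply Lemma 11 with $\Lambda=u/\log u$. For fixed $t_0$, as $m\to\infty$ with $s\ge m^\alpha$, it gives
$$\sum_{t=1}^{t_0}(\beta-1)^{-t}\le\frac1\alpha+o(1),$$
uniformly over codes. Any finite limit point $\beta_\infty$ of their redundancies therefore satisfies $\sum_{t\ge1}(\beta_\infty-1)^{-t}\le1/\alpha$. This forces $\beta_\infty>2$ and $1/(\beta_\infty-2)\le1/\alpha$. $\blacksquare$

### B.3 Proof of Theorem 5

A scalable code has $\beta\ge1$. We may assume that the left side of (1) is positive. Choose $\rho$ with
$$1-\frac1\beta<\rho<\frac{1-\epsilon}{1+\epsilon},$$
and put $\theta=\rho-1+1/\beta\in(0,1)$.

Apply Lemma 9, and draw $i_1,i_2,\dots$ independently from $\nu$. For $t\ge1$, define
$$U_t=\sum_{l=1}^t\frac{M_{i_l}}{\nu_{i_l}},\qquad T_t=\{j:\operatorname{tr}(U_tP_j)>t\rho\operatorname{tr}(\Gamma P_j)\}\subseteq J .$$
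The matrix $U_t$ is positive semidefinite and has trace $t$.

We claim that $|T_t|\ge s+1$ for every outcome. Otherwise, scalability gives $B=\sum_{j\notin T_t}c_jP_j$ with $c\ge0$ and $\|B-I\|\le\epsilon$. Then
$$(1-\epsilon)t\le\operatorname{tr}(U_tB)\le t\rho\operatorname{tr}(\Gamma B)\le t\rho(1+\epsilon),$$
contradicting the choice of $\rho$.

For $j\in J$, set
$$Z_l^{(j)}=\frac{K(i_l,j)}{\rho\,\nu_{i_l}}\,\mathbf 1\{i_l\ne j\}.$$
For fixed $j$, these variables are i.i.d., bounded and nonnegative. Their mean is
$$\frac{1-K(j,j)}\rho\le\frac{1-1/\beta}\rho=1-\frac\theta\rho\le1-\theta .$$
If $j\in T_t$ and $j\notin\{i_1,\dots,i_t\}$, then $Z_1^{(j)}+\dots+Z_t^{(j)}>t$. At most $t$ distinct indices have been drawn, so
$$s+1\le\mathbb E|T_t|\le t+\sum_{j\in J}\mathbb P\big(Z_1^{(j)}+\dots+Z_t^{(j)}\ge t\big).$$

Divide by $t$, sum over $1\le t\le s+1$, and apply Lemma 10 to each $j$. This gives
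$$(s+1)\Big(\sum_{t=1}^{s+1}\frac1t-1\Big)\le m\log\frac1\theta .$$
Since $\sum_{t\le k}1/t\ge\log k+\frac12$, the factor in large parentheses is at least $\log((s+1)/2)$. Hence $\theta\le(2/(s+1))^{(s+1)/m}$. Letting $\rho\uparrow(1-\epsilon)/(1+\epsilon)$ proves (1). $\blacksquare$

## Appendix C. Proofs of Theorems 6 and 7

We use the following standard facts, all of which can be found in Vershynin (2018). The constants $c$ and $C'$ are absolute.

- **(F1)** A $1$-Lipschitz function on the unit sphere of $\mathbb R^m$ exceeds its mean by more than $u$ with probability at most $2e^{-cmu^2}$.
- **(F2)** For $0<u<1$, the unit sphere of $\mathbb R^s$ has a $u$-net of size at most $(3/u)^s$. The norm of a linear map is at most $(1-u)^{-1}$ times the largest norm of the image of a net point.
- **(F3)** A centered sum of $r$ i.i.d. variables with standardized third absolute moment $\mu_3$ is nonnegative with probability at least $1/2-C'\mu_3/\sqrt r$ (Berry–Esseen).
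- **(F4)** For $m$ i.i.d. samples and a class of sets of VC dimension $v\ge1$, the expected largest difference between empirical frequency and probability is at most $C'\sqrt{v/m}$.

### C.1 Proof of Theorem 6

*Part 1.* The right side of (1) tends to zero when $(s\log m)/m\to\infty$. Thus $2\epsilon/(1+\epsilon)\ge1/\beta-o(1)$, which gives $\epsilon\ge1/(2\beta-1)-o(1)$.

For the upper bound, take $r=1$ and $n=\lceil m/\beta\rceil$. Let $S$ consist of $n$ columns of a uniformly random $m\times m$ orthogonal matrix. Fix $u\in(0,1)$. By (F1), each unit vector $x\in\mathbb R^m$ satisfies
$$\|S^\top x\|\le\sqrt{n/m}+u$$
except with probability $2e^{-cmu^2}$.

Take a $u$-net in the unit sphere of every $s$-dimensional coordinate subspace. Since $s=o(m)$, these nets have at most $\binom ms(3/u)^s=e^{o(m)}$ points in total. A union bound and (F2) show that, for large $m$, some $S$ satisfies
$$\Big\|\sum_{i\in T}P_i\Big\|\le b:=\Big(\frac{\sqrt{n/m}+u}{1-u}\Big)^2\qquad\text{for all }|T|\le s .$$
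Then $(1-b)I\preceq\sum_{i\notin T}P_i\preceq I$. For small $u$ we have $b<1$, and the common weight $2/(2-b)$ gives $\epsilon=b/(2-b)$. Let $m\to\infty$ and then $u\to0$.

*Part 2.* Put $s'=\lceil m/\sqrt{\log m}\rceil$, which is at most $s$ for large $m$, and delete $s-s'$ workers. The remaining code is $(s',\epsilon)$-scalable. It has $(\eta+o(1))m$ workers and redundancy at most $\beta\eta+o(1)$. The right side of (1) tends to zero for this code, and the claim follows as in part 1. $\blacksquare$

### C.2 Proof of Theorem 7

*Part 1.* The lower bound is Theorem 5 with $\epsilon=0$.

For the upper bound, it suffices to find a code for which
$$\big|\{i:\operatorname{tr}(MP_i)>0\}\big|>s\quad\text{for every symmetric }M\text{ with }\operatorname{tr}M>0.\tag{4}$$
Indeed, suppose that $I$ lies outside the cone generated by $\{P_i:i\notin T\}$. Farkas' lemma then gives a symmetric $M$ with $\operatorname{tr}M>0$ and $\operatorname{tr}(MP_i)\le0$ for all $i\notin T$, so (4) forces $|T|>s$. Condition (4) is a bound on halfspace depth. The use of the Berry–Esseen theorem for such bounds also appears in Hayakawa et al. (2023).

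Let all entries of $S$ be independent standard Gaussians, and let $M$ have eigenvalues $\lambda_l$ with positive sum. Then $\operatorname{tr}(MP_i)$ is a sum of $r$ i.i.d. Gaussian quadratic forms. Each has positive mean, variance $\sigma^2=2\sum_l\lambda_l^2$, and fourth central moment
$$12\Big(\sum_l\lambda_l^2\Big)^2+48\sum_l\lambda_l^4\le15\sigma^4 .$$
By (F3), $\mathbb P(\operatorname{tr}(MP_i)>0)\ge1/2-C_1/\sqrt r$ for an absolute constant $C_1$.

The sets $\{P:\operatorname{tr}(MP)>0\}$ are homogeneous halfspaces, so their VC dimension is at most $n^2$. By (F4), some realization of $S$ satisfies
$$\frac1m\big|\{i:\operatorname{tr}(MP_i)>0\}\big|\ge\frac12-\frac{C_1}{\sqrt r}-\frac{C'n}{\sqrt m}$$
simultaneously for all symmetric $M$ of positive trace. Choose
$$r=\big\lceil(3C_1/g)^2\big\rceil,\qquad n=\big\lfloor g\sqrt m/(3C')\big\rfloor .$$
If $n\ge1$, the displayed fraction is at least $1/2-2g/3>s/m$. Thus (4) holds with $\beta=O(\sqrt m/g^3)$. If $n=0$, then $m=O(\sqrt m/g)$, and giving every worker the full dataset meets the same bound.

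For $s\ge m/4$, this bound is $O(\sqrt s/g^3)$. For $s<m/4$, use the construction with $4s$ workers and apply Lemma 8(1).

*Part 2.* The code $S_i=I$ shows that $\beta^*(m,s)\le m$.

Conversely, suppose that an $s$-exact code has $\beta<m$. Then $r<n$, so no nonzero $P_i$ is a multiple of $I$. A generic traceless symmetric matrix $M$ therefore has $\operatorname{tr}(MP_i)\ne0$ for every nonzero $P_i$. After possibly replacing $M$ by $-M$, the set $T=\{i:\operatorname{tr}(MP_i)>0\}$ has size at most $\lfloor m/2\rfloor\le s$. A representation $I=\sum_{i\notin T}c_iP_i$ with $c\ge0$ now gives
$$0=\operatorname{tr}M=\sum_{i\notin T}c_i\operatorname{tr}(MP_i)<0,$$
a contradiction. $\blacksquare$
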